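\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sym}{\mathbb{S}}
\newcommand{\psd}{\mathbb{S}_+}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xcs}{\operatorname{xc}_{\mathrm{SDP}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\title{An elementary proof of the existence of 0/1 polytopes with high
semidefinite extension complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
\citet{BDP} proved that some 0/1 polytope in $\R^n$ has semidefinite extension
complexity $\Omega(2^{n/4}/(n\log n)^{1/4})$. We give a self-contained proof of
about one page, whose only tools are the spectral theorem and the pigeonhole
principle. It needs no factorization theorem, no duality and no John ellipsoid,
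and it gives the slightly stronger bound $\Omega(2^{n/4}/n^{1/4})$ for almost all
0/1 polytopes. The idea is to choose one matrix above each vertex and to rescale
the average of these matrices.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A polytope with very many facets may still be the projection of the feasible
region of a small semidefinite program. Its \emph{semidefinite extension
complexity} is the least order of a positive semidefinite (PSD) matrix variable
for which this is possible. A lower bound on this quantity limits all
semidefinite programs that express the polytope, with no assumption from
complexity theory.

There are $2^{2^n}-1$ nonempty 0/1 polytopes in $\R^n$, whereas a program with an
$r\times r$ matrix variable is specified by about $(n+r^2)^2$ numbers. One
therefore expects most 0/1 polytopes to require $r$ to be at least roughly
$2^{n/4}$. However, these numbers are arbitrary reals. They must be rounded before
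programs can be counted, and a tiny perturbation can change the feasible region of
a semidefinite program drastically. The existing proofs of the bound first make
the program well conditioned by means of the extremal ellipsoids of \citet{John}.
This leads to the question:
\begin{center}
\emph{How little conditioning does the counting argument need?}
\end{center}

\subsection{Related work}
\label{sec:related-work}

Counting in the style of \citet{Shannon} was brought to linear extended
formulations by \citet{Rothvoss}, and was adapted to polygons by \citet{FRT}. The
semidefinite case is due to \citet{BDP}. They factorize a slack matrix, rescale
the factors by a variational argument based on John's theorem, select a subsystem
of maximum volume, and round it. \citet[Section~6.2]{FGPRT} gave a shorter proof
of the rescaling step, again from John's theorem, and \citet{BPT} study such
rescalings over other cones.

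The simplest earlier proof that we know of, and the closest to ours, is that of
\citet{AKW}, who dispense with factorizations. They make the spectrahedron bounded
by an induction on directions of recession, put it in John position, and make its
matrix inequality monic by a lemma of \citet{HV}. They then bound the Hausdorff
distance between two projections in terms of the matrix inequalities and the
projection maps, and finish with a volume argument for each possible dimension of
the spectrahedron. The bound they state for 0/1 polytopes is
$2^{n/4}/(3\sqrt n)$.

Other methods give exponential bounds with an unspecified constant in the
exponent. \citet{Hrubes} counts Boolean functions defined by real formulas, using
quantifier elimination. For explicit polytopes, superpolynomial bounds were first
obtained by \citet{LRS}, and \citet{PP} recently reached $2^{\Omega(n)}$ in
dimension~$n$.

\subsection{Contribution}
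\label{sec:contribution}

We show that a very crude conditioning is enough. Choose a feasible matrix above
each vertex, restrict the program to the affine hull of the chosen points, and
change basis so that the average of the matrices is the identity on its range. The
chosen matrices may still have entries as large as $2^n$. This does no harm, as it
costs only $O(n)$ bits of precision per coefficient. An almost feasible point
becomes feasible after a small step towards the average, so the vertices can be
recovered from a rounded description of the affine hull.

This one average replaces all three normalization steps of \citet{AKW}. We obtain
the main theorem of \citet{BDP} without the factor $(\log n)^{1/4}$
(Theorem~\ref{thm:main}), and the same two lemmas give their theorem on polygons.
The gain in the bound is incidental: a tighter dimension count in \citet{AKW}
would also give it.

Several ingredients are borrowed. The plan of rounding and counting is that of
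\citet{Rothvoss} and \citet{BDP}. From \citet{AKW} come the ideas of working with
the formulation itself, of separating polytopes by Euclidean distance, and of
restoring feasibility by moving towards a point whose matrix is the identity.
Making a sum of PSD matrices equal to the identity is a standard normalization of
factorizations; see \citet[Section~6.2]{FGPRT}. What we add is the observation
that this normalization, applied to preimages of the vertices, is all that the
count requires.

\subsection{Outline}
\label{sec:outline}

Section~\ref{sec:preliminaries} fixes notation. Sections~\ref{sec:rescaling}
and~\ref{sec:01} contain the whole proof of the main theorem. Polygons are treated
in Section~\ref{sec:polygons}, and Section~\ref{sec:final} contains two side
remarks and a problem.

\section{Preliminaries}
\label{sec:preliminaries}

We write $[n]=\{1,\dots,n\}$ and take logarithms to base~$2$. The real symmetric
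$r\times r$ matrices form the space $\sym^r$, the PSD ones form the cone $\psd^r$,
and $A\succeq B$ means $A-B\in\psd^r$. A pair $(x,Y)\in\R^n\times\sym^r$ is read
as a vector in $\R^{n+r^2}$. The norm $\|\cdot\|$ and the distance $\dist$ are
always Euclidean, so on matrices $\|\cdot\|$ is the Frobenius norm.

We use three facts from linear algebra. A symmetric matrix $E$ satisfies
$E\succeq-\|E\|I$. A PSD matrix $Y$ satisfies $Y_{ij}^2\le Y_{ii}Y_{jj}$. Finally,
for every PSD matrix $Y$ there is an invertible $T$ such that $TYT^\trans$ is a
diagonal 0/1 matrix.

\begin{definition}[Semidefinite extended formulation]
A \emph{semidefinite extended formulation (EF)} of size $r\ge1$ of a polytope
$P\subseteq\R^n$ is an affine subspace $L\subseteq\R^n\times\sym^r$ such that
\[
P=\{x\in\R^n \mid (x,Y)\in L \text{ for some } Y\in\psd^r\}.
\]
The least such $r$ is the \emph{semidefinite extension complexity} $\xcs(P)$.
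\end{definition}

In \citet{BDP} the subspace is given by equations
$a_i^\trans x+\Tr[U_iY]=b_i$ with $U_i\in\psd^r$. This is a special case, so our
lower bounds apply to their definition. Bordering $Y$ with zeros shows that $P$
has an EF of every size $r\ge\xcs(P)$.

\section{Rescaling semidefinite extended formulations}
\label{sec:rescaling}

Rounding calls for two properties: the vertices should have preimages of bounded
size, and an almost feasible point should project close to the polytope.

\begin{lemma}[Rescaling lemma]
\label{lem:rescaling}
Let $X\subseteq[0,1]^n$ be finite and nonempty, let $P=\conv(X)$, and let
$r\ge\xcs(P)$ be an integer. Then there is an affine subspace
$L\subseteq\R^n\times\sym^r$ with the following properties.
\begin{enumerate}
\item[(i)] For every $x\in X$ there is a $Y_x\in\psd^r$ with $(x,Y_x)\in L$ whose
entries have absolute value at most $|X|$.
\item[(ii)] For all $z\in[0,1]^n$ and $Y\in\psd^r$,
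\[
\dist(z,P)\le(1+\sqrt n)\,\dist\big((z,Y),L\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Take an EF $L_0$ of $P$ of size $r$, and for each $x\in X$ choose $Y_x\in\psd^r$
with $(x,Y_x)\in L_0$. Let $L\subseteq L_0$ be the affine hull of these points. It
contains their average
\[
(b,D)=\frac1{|X|}\sum_{x\in X}(x,Y_x).
\]
For invertible $T$, the map $(x,Y)\mapsto(x,TYT^\trans)$ takes $L_0$ to another EF
of~$P$. We may therefore assume that $D$ is a diagonal 0/1 matrix.

From $0\preceq Y_x\preceq|X|D$ we get $|(Y_x)_{ij}|\le|X|\sqrt{D_{ii}D_{jj}}$,
which proves~(i). It also shows that each $Y_x$ vanishes in the rows and columns
where $D$ does. Hence $W=DWD$ for every $(w,W)\in L$.

For (ii), let $(w,W)$ be the point of $L$ nearest to $(z,Y)$, and let $\eps$ be
their distance. Then $W+\eps I\succeq Y\succeq0$, and so
\[
W+\eps D=D(W+\eps I)D\succeq0 .
\]
Thus the point $\big((w,W)+\eps(b,D)\big)/(1+\eps)$ of $L\subseteq L_0$ has a PSD
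matrix part. Its first part $p=(w+\eps b)/(1+\eps)$ therefore lies in $P$, and
\[
\|p-z\|\le\|w-z\|+\eps\|b-z\|\le(1+\sqrt n)\,\eps ,
\]
since $b,z\in[0,1]^n$.\qed
\end{proof}

\section{0/1 polytopes with high semidefinite xc}
\label{sec:01}

We now round the subspace $L$. For $0<\gamma\le1$, call a finite set $S$
\emph{$\gamma$-separated} if every $z\in S$ has distance at least $\gamma$ from
$\conv(S\setminus\{z\})$.

\begin{lemma}[Rounding lemma]
\label{lem:rounding}
Let $S\subseteq[0,1]^n$ be a $\gamma$-separated set of $m\ge2$ points, let $r$ be
a positive integer, and put $N=n+r^2$. Then at most
\[
\big(9N^3m^2/\gamma\big)^{N(N+1)}
\]
nonempty sets $X\subseteq S$ satisfy $\xcs(\conv(X))\le r$.
\end{lemma}

\begin{proof}
For each such $X$ fix a subspace $L_X\subseteq\R^N$ as in
Lemma~\ref{lem:rescaling}. Let $B_X\in\R^{N\times N}$ be the orthogonal projection
onto the normal space of $L_X$, and let $c_X$ be the constant value that $B_X$
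takes on $L_X$. Then
\[
\dist(v,L_X)=\|B_Xv-c_X\|\qquad\text{for all }v\in\R^N.
\]
By (i), $L_X$ meets $[-m,m]^N$. As $B_X$ does not increase norms, all $N(N+1)$
entries of $(B_X,c_X)$ lie in $[-Nm,Nm]$. Round each of them down to an integer
multiple of $\delta=\gamma/(4N^2m)$. A rounded entry has at most
$2Nm/\delta+2\le9N^3m^2/\gamma$ possible values, so it suffices to show that the
rounded pair determines $X$.

Suppose that $X$ and $X'$ give the same rounded pair and that
$z\in X'\setminus X$. By (i) for $X'$, there is a point
$v=(z,Y)\in L_{X'}\cap[-m,m]^N$ with $Y\succeq0$. Since $B_{X'}v=c_{X'}$, we have
\[
B_Xv-c_X=(B_X-B_{X'})v-(c_X-c_{X'}),
\]
and every coordinate of this vector has absolute value less than
$(Nm+1)\delta\le2Nm\delta$. Now (ii) for $X$ gives
\[
\gamma\le\dist(z,\conv(X))\le2\sqrt N\,\|B_Xv-c_X\|<4N^2m\delta=\gamma,
\]
a contradiction.\qed
\end{proof}

The main theorem is the case $S=\{0,1\}^n$.

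\begin{theorem}
\label{thm:main}
For all sufficiently large $n$, all but at most $2^{2^n/4}$ of the $2^{2^n}-1$
nonempty sets $X\subseteq\{0,1\}^n$ satisfy
\[
\xcs(\conv(X))>\frac{2^{n/4}}{2\,n^{1/4}}.
\]
In particular, for every $n$ some 0/1 polytope in $\R^n$ has semidefinite
extension complexity $\Omega(2^{n/4}/n^{1/4})$.
\end{theorem}

\begin{proof}
The set $\{0,1\}^n$ is $(1/\sqrt n)$-separated. Indeed, by symmetry we may take
$z=0$, and all other points lie in the halfspace $x_1+\dots+x_n\ge1$. Apply
Lemma~\ref{lem:rounding} with $m=2^n$, $\gamma=1/\sqrt n$ and
$r=\lfloor\frac12(2^n/n)^{1/4}\rfloor$. Then
\[
N(N+1)=(1+o(1))\frac{2^n}{16n}
\qquad\text{and}\qquad
\log\frac{9N^3m^2}{\gamma}=\Big(\frac72+o(1)\Big)n .
\]
So at most $2^{(7/32+o(1))2^n}$ sets $X$ have $\xcs(\conv(X))\le r$, and
$7/32<1/4$. Since $\xcs\ge1$, the finitely many remaining $n$ affect only the
constant in the last statement.\qed
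\end{proof}

\section{On the semidefinite xc of polygons}
\label{sec:polygons}

Lemma~\ref{lem:rounding} applies unchanged to points on a parabola, the family
used by \citet{FRT}.

\begin{theorem}[Integral polygons]
\label{thm:polygons}
For all integers $d\ge3$ and $m\ge2d$ there is a $d$-gon $P$ with vertices in
$[m]\times[m^2]$ such that
\[
\xcs(P)\ge\left(\frac{d\log(m/d)}{108\log m}\right)^{1/4}.
\]
\end{theorem}

\begin{proof}
Scaling the axes does not change $\xcs$, so we may work with the set
$S=\{(t/m,t^2/m^2)\mid t\in[m]\}$. For $(a,a^2)\in S$, the affine function
$x_2-2ax_1+a^2$ vanishes at this point, is at least $1/m^2$ on the rest of $S$,
and has a gradient of norm less than~$3$. Hence $S$ is $1/(3m^2)$-separated, and
any $d$ of its points are the vertices of a $d$-gon.

Let $r$ be the largest value of $\xcs$ among these $d$-gons, and let $N=2+r^2$. If
$N>m$, then $r^2>d$ and we are done. Otherwise Lemma~\ref{lem:rounding}, together
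with $27\le m^2$, gives
\[
(m/d)^d\le\binom md\le(27N^3m^4)^{N(N+1)}\le m^{9N(N+1)}\le m^{108r^4},
\]
and the claim follows on taking logarithms.\qed
\end{proof}

The choice $m=2d$ gives the bound $\Omega((d/\log d)^{1/4})$ of \citet{BDP} on the
grid $[2d]\times[4d^2]$. The choice $m=d^2$ gives the bound $\Omega(d^{1/4})$ of
\citet{AKW} on the grid $[d^2]\times[d^4]$.

\section{Final remarks}
\label{sec:final}

Linear extended formulations correspond to diagonal matrices $Y$. In that case $T$
can be taken diagonal as well, and both lemmas hold with $N=n+r$. This gives 0/1
polytopes of linear extension complexity $\Omega(2^{n/2}/\sqrt n)$, and thus the
theorem of \citet{Rothvoss}.

We did not need the rescaling theorem of \citet{BDP}, but it too follows from
normalizing an average, this time a weighted one. It says that if finitely many
$U_i,V^j\in\psd^r$ satisfy $\Tr[U_iV^j]\le\Delta$ with $\Delta>0$, then for some
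$A\in\psd^r$ the matrices $AU_iA$ and $A^+V^jA^+$ have the same pairwise traces
$\Tr[U_iV^j]$ and operator norms at most $\sqrt{r\Delta}$. Here $A^+$ is the
pseudo-inverse. We choose the weights as in the optimal designs of \citet{KW}, a
dual form of John's theorem. Let $H$ be the sum of the ranges of the $U_i$; if
$H=\{0\}$, take $A=0$. Otherwise let $G\in\conv\{U_i\}$ maximize the determinant
on $H$, which is positive at the uniform average. The derivative of $\log\det$ at
$G$ in the direction $U_i-G$ is nonpositive, that is,
$\Tr[G^+U_i]\le\dim H\le r$. By convexity, $\Tr[GV^j]\le\Delta$. So with
$A=(\Delta/r)^{1/4}(G^+)^{1/2}$ all the rescaled matrices are PSD with trace at
most $\sqrt{r\Delta}$. The pairwise traces are preserved because $AA^+=A^+A$ is
the orthogonal projection onto~$H$.

\medskip
The exponent $n/4$ comes from the roughly $r^4$ parameters of a subspace of
$\sym^r$, and a more economical rounding of these parameters cannot improve it. In
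the other direction, \citet{AKW} show that every 0/1 polytope has a linear
extended formulation of size $O(2^n/n)$.

\begin{problem}
Is there a constant $c>1/4$ such that, for all large $n$, some 0/1 polytope in
$\R^n$ has semidefinite extension complexity at least $2^{cn}$?
\end{problem}

\begin{thebibliography}{13}

\bibitem[Averkov et~al.(2016)Averkov, Kaibel, and Weltge]{AKW}
G.~Averkov, V.~Kaibel, and S.~Weltge.
\newblock Maximum semidefinite and linear extension complexity of families of
polytopes.
\newblock arXiv:1605.08538, 2016.

\bibitem[Bri{\"e}t et~al.(2015)Bri{\"e}t, Dadush, and Pokutta]{BDP}
J.~Bri{\"e}t, D.~Dadush, and S.~Pokutta.
\newblock On the existence of 0/1 polytopes with high semidefinite extension
complexity.
\newblock \emph{Math. Program.}, 153(1):179--199, 2015. arXiv:1305.3268.

\bibitem[Brown et~al.(2025)Brown, Pashkovich, and Tun{\c{c}}el]{BPT}
A.~Brown, K.~Pashkovich, and L.~Tun{\c{c}}el.
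\newblock Normalizations of factorizations over convex cones and their effects on
extension complexity.
\newblock arXiv:2501.03025, 2025.

\bibitem[Fawzi et~al.(2015)Fawzi, Gouveia, Parrilo, Robinson, and Thomas]{FGPRT}
H.~Fawzi, J.~Gouveia, P.~A. Parrilo, R.~Z. Robinson, and R.~R. Thomas.
\newblock Positive semidefinite rank.
\newblock \emph{Math. Program.}, 153(1):133--177, 2015. arXiv:1407.4095.

\bibitem[Fiorini et~al.(2012)Fiorini, Rothvo{\ss}, and Tiwary]{FRT}
S.~Fiorini, T.~Rothvo{\ss}, and H.~R. Tiwary.
\newblock Extended formulations for polygons.
\newblock \emph{Discrete Comput. Geom.}, 48(3):658--668, 2012.

\bibitem[Helton and Vinnikov(2007)]{HV}
J.~W. Helton and V.~Vinnikov.
\newblock Linear matrix inequality representation of sets.
\newblock \emph{Comm. Pure Appl. Math.}, 60(5):654--674, 2007.

\bibitem[Hrube{\v{s}}(2020)]{Hrubes}
P.~Hrube{\v{s}}.
\newblock On the complexity of computing a random Boolean function over the reals.
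\newblock \emph{Theory of Computing}, 16, 2020.

\bibitem[John(1948)]{John}
F.~John.
\newblock Extremum problems with inequalities as subsidiary conditions.
\newblock In \emph{Studies and Essays Presented to R.~Courant on his 60th
Birthday}, pages 187--204, 1948.

\bibitem[Kiefer and Wolfowitz(1960)]{KW}
J.~Kiefer and J.~Wolfowitz.
\newblock The equivalence of two extremum problems.
\newblock \emph{Canad. J. Math.}, 12:363--366, 1960.

\bibitem[Lee et~al.(2015)Lee, Raghavendra, and Steurer]{LRS}
J.~R. Lee, P.~Raghavendra, and D.~Steurer.
\newblock Lower bounds on the size of semidefinite programming relaxations.
\newblock In \emph{Proc. STOC 2015}, pages 567--576, 2015.

\bibitem[Pelleriti and Pokutta(2026)]{PP}
N.~Pelleriti and S.~Pokutta.
\newblock Exponential lower bounds for linear and semidefinite formulations and
their approximations via bounded independence.
\newblock arXiv:2612.35578, 2026.

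\bibitem[Rothvo{\ss}(2013)]{Rothvoss}
T.~Rothvo{\ss}.
\newblock Some 0/1 polytopes need exponential size extended formulations.
\newblock \emph{Math. Program.}, 142(1--2):255--268, 2013.

\bibitem[Shannon(1949)]{Shannon}
C.~E. Shannon.
\newblock The synthesis of two-terminal switching circuits.
\newblock \emph{Bell System Tech. J.}, 28(1):59--98, 1949.

\end{thebibliography}

\end{document}
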